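# SOLVING THE MAXCUT AND GROTHENDIECK SEMIDEFINITE RELAXATIONS BY A PROX-METHOD IN $\widetilde O(\epsilon^{-3/2})$ MATRIX-VECTOR MULTIPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the program $\max\{\mathrm{Tr}(CX):X\succeq0,\ X_{ii}=1\}$, where the $n\times n$ matrix $C$ is positive semidefinite, as in the MAXCUT relaxation, or bipartite, as in the Grothendieck relaxation. We give a randomized prox-type method which, with high probability, finds feasible primal and dual solutions of relative accuracy $\epsilon$ in $\epsilon^{-3/2}\,\mathrm{polylog}(n/\epsilon)$ multiplications of vectors by $C$. For a nonnegatively weighted graph with $n$ nodes and $m$ arcs, the method takes $\widetilde O((m+n)\epsilon^{-3/2})$ arithmetic operations. The best earlier nearly linear time bound known to us has $\epsilon^{-7/2}$. We also prove that on the class of all positive semidefinite matrices, in dimension polynomial in $1/\epsilon$, every randomized method accessing $C$ through such multiplications needs $\Omega(\epsilon^{-3/2})$ of them to produce either solution.

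**Key words.** semidefinite programming, eigenvalue minimization, MAXCUT, prox-method, matrix-vector complexity

**AMS subject classifications.** 90C22, 90C25, 68Q25

## 1. Introduction

Our starting point is the paper of Nemirovski [15], where a "conceptual" prox-method is made implementable and applied to eigenvalue minimization and to a semidefinite relaxation on graphs. That method needs $O(1/\epsilon)$ steps, but in these applications every step computes eigenvalue decompositions. For a large sparse matrix, the affordable operation is multiplying it by a vector. One then wants to know the true price of accuracy $\epsilon$, measured in such multiplications.

We answer this question, up to logarithmic factors, for the pair of programs

$$
\mathrm{Opt}=\max\{\langle C,X\rangle: X\succeq0,\ X_{ii}=1\ \forall i\}
=\min\Big\{\sum_i y_i:\ \mathrm{Diag}(y)\succeq C\Big\}\tag{1.1}
$$

with $C\succeq0$. This is the relaxation of Goemans and Williamson [10] and of Nesterov [16]. The right-hand program is equivalent to minimizing $n\lambda_{\max}(C-\mathrm{Diag}(x))$ over $\sum_ix_i=0$. Our algorithm also handles *bipartite* matrices $C=\begin{bmatrix}0&B\\B^\top&0\end{bmatrix}$, for which (1.1) is the Grothendieck relaxation used by Alon and Naor [3].

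First-order methods for (1.1) were given by Klein and Lu [12] and by Arora and Kale [4]. Among bounds nearly linear in the number $\mathrm{nnz}(C)$ of nonzero entries, the best we know is $\widetilde O(\mathrm{nnz}(C)\epsilon^{-7/2})$, due to Lee and Padmanabhan [13]; see also [11]. Here $\widetilde O$ hides factors polylogarithmic in $n/\epsilon$. For eigenvalue minimization over a simplex, randomized versions of the prox-method and of multiplicative weights were developed in [5, 7], and they lead to the exponent $5/2$. Their direct application to (1.1) loses a power of $n$, since the natural domain of $x$ is box-like.

We prove two results.

* For positive semidefinite or bipartite $C$, a randomized method finds, with high probability, feasible solutions of relative accuracy $\epsilon$ to both programs in (1.1). It uses $\widetilde O(\epsilon^{-3/2})$ multiplications by $C$ and $\widetilde O(n)$ further operations per multiplication (Theorem 3.4).
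* On positive semidefinite matrices of dimension $O(\epsilon^{-6})$, every randomized method that accesses $C$ only through multiplications needs $\Omega(\epsilon^{-3/2})$ of them to find either solution (Theorem 4.1).

The lower bound concerns producing a solution, as opposed to estimating $\mathrm{Opt}$, and its matrices need not be graph Laplacians. We have not optimized constants or logarithmic factors, and we make no claim about practical performance.

The method rests on three observations. First, *the minimization problem in* (1.1) *grows at least linearly in the entropy distance to its solution, with an absolute constant.* No nondegeneracy assumption is needed. Consequently, $\widetilde O(1/\epsilon)$ steps of the form "shrink $y$ slightly, then restore strict feasibility" suffice.

Second, *an entropy prox-step for the function $y\mapsto\mathrm{Tr}\,V^\top(\mathrm{Diag}(y)-C)^{-1}V$ costs, up to logarithms, no more than solving linear systems with the columns of $V$ as right-hand sides.* In our setting, this is $\widetilde O(\epsilon^{-1/2})$ multiplications per column. An implicit step matters here, because it can move a few coordinates of $y$ very far, where a gradient step would have to be short.

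Third, *polylogarithmically many such steps, each with polylogarithmically many random columns, restore strict feasibility.* A single step may overfit its sample, but it lands close to the ideal step in the entropy distance. Repeating it with fresh samples and halved stepsizes removes the discrepancy at a geometric rate.

Several ingredients are borrowed. These are Bregman prox-steps [8, 15], Gaussian sketches of matrix functions [4, 5], powers of a resolvent as a potential [1], and stability of strongly convex sample problems [19]. That solutions of rank $O(1/\epsilon)$ suffice for (1.1) is known; see, e.g., [14]. The lower bound uses the Wishart conditioning technique of Braverman, Hazan, Simchowitz and Woodworth [6]. Its rectangular form, with the estimate (4.3) below, appears in [20].

Section 2 presents the conceptual method, and Section 3 implements it. Section 4 proves the lower bound. Section 5 lists applications.

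## 2. The problem and the conceptual prox-method

### 2.1. The problem

Throughout, $n\ge2$ and $O(1)$ denotes absolute constants. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\|\cdot\|$ for the spectral norm. The $i$-th row of a matrix $W$ is $W_i$, and its Euclidean norm is $|W_i|$. Inequalities between vectors are coordinatewise. We count real arithmetic operations, including roots, $\exp$, $\ln$ and Gaussian sampling. Put

$$\sigma(y)=\sum_iy_i,\qquad M(y)=\mathrm{Diag}(y)-C.$$

Both programs in (1.1) are strictly feasible, so their values coincide and are attained. We call $y$ *feasible* if $M(y)\succeq0$, and we fix an optimal $y^*$. A *dual $\epsilon$-solution* is a feasible $y$ with $\sigma(y)\le(1+\epsilon)\mathrm{Opt}$. A *primal $\epsilon$-solution* is a matrix $U$ with unit rows such that $\langle C,UU^\top\rangle\ge(1-\epsilon)\mathrm{Opt}$.

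In Sections 2 and 3, $C\neq0$ is positive semidefinite or bipartite. In both cases $\mathrm{Diag}(y)\succeq C$ implies $\mathrm{Diag}(y)\succeq-C$; in the bipartite case, conjugate by $\mathrm{Diag}(I,-I)$. Thus

$$
y\text{ feasible}\ \Longrightarrow\ 0\preceq M(y)\preceq2\,\mathrm{Diag}(y).\tag{2.1}
$$

It also follows that $\mathrm{Opt}\ge\max_iy_i^*\ge\|C\|$. We scale $C$ so that $n^{-2}\le\|C\|\le1/2$; the scaling is computed in the proof of Theorem 3.4. Then $n^{-2}\le\mathrm{Opt}\le n/2$.

### 2.2. The entropy distance: preliminaries

For $u\ge0$ and $y>0$, let

$$K(u,y)=\sum_i\Big[u_i\ln\frac{u_i}{y_i}-u_i+y_i\Big],\qquad \varphi(s)=e^s-1-s .$$

We use the elementary bounds

$$
K(u,y)\le\sum_i\frac{(u_i-y_i)^2}{y_i},\qquad \sigma(y)\le2K(u,y)+2\sigma(u).\tag{2.2}
$$

The first follows from $\ln x\le x-1$. The second follows by taking $s=-\ln2$ in $u_i\ln(u_i/y_i)-u_i\ge su_i-y_ie^s$.

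**Lemma 2.1.** (i) *Every feasible $y>0$ satisfies*

$$K(y^*,y)\le2\,[\sigma(y)-\mathrm{Opt}].\tag{2.3}$$

(ii) *Let $y,y'>0$, and let $U$ satisfy $|U_i|^2=1+\ln(y_i'/y_i)$ for all $i$. Obtain $\bar U$ by normalizing the rows of $U$, with zero rows replaced by arbitrary unit vectors. Then*

$$
\mathrm{Opt}-\langle C,\bar U\bar U^\top\rangle\le2\langle M(y^*),UU^\top\rangle+16e\,[K(y^*,y)+K(y^*,y')].\tag{2.4}
$$

*Proof.* (i) Let $U^*$ have unit rows and be optimal. Complementary slackness gives $M(y^*)U^*=0$, so $M(y)U^*=\mathrm{Diag}(y-y^*)U^*$. By (2.1), $M(y)\mathrm{Diag}(y)^{-1}M(y)\preceq2M(y)$. Therefore

$$
\sum_i\frac{(y_i-y_i^*)^2}{y_i}=\|\mathrm{Diag}(y)^{-1/2}M(y)U^*\|_F^2\le2\langle U^*,M(y)U^*\rangle=2[\sigma(y)-\mathrm{Opt}].
$$

Now apply (2.2).

(ii) The left-hand side of (2.4) equals $\|M(y^*)^{1/2}\bar U\|_F^2$. Writing $\bar U=U+(\bar U-U)$ and using (2.1), we bound it by

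$$2\langle M(y^*),UU^\top\rangle+4\sum_iy_i^*(1-|U_i|)^2 .$$

Let $g(s)=\min\{|s|,s^2\}$. We have $(1-\sqrt{1+s})^2\le g(s)$ for $s\ge-1$. Moreover, $g(a-b)\le4[g(a)+g(b)]$ and $g\le e\varphi$. When $y_i^*>0$, these inequalities give

$$(1-|U_i|)^2\le4e\,[\varphi(\ln(y_i/y_i^*))+\varphi(\ln(y_i'/y_i^*))].$$

Finally, $y_i^*\varphi(\ln(y_i/y_i^*))$ is the $i$-th term of $K(y^*,y)$, and likewise for $y'$. □

### 2.3. The prox-method

Fix $\delta\le1/4$ such that $N=1/\delta$ is an integer, and fix $\kappa\in[\delta,1/2]$. Put $T=\lceil4N\ln(2n^3/\delta)\rceil$.

> **Conceptual method.** Start with $y^0=(1,\dots,1)$.
>
> *Step $t=0,\dots,T+N-1$.* Set $d=e^{-\delta}y^t$. Find a matrix $U^{(t)}$ with $n$ rows such that the vector $y^{t+1}$ defined by $y^{t+1}_i=d_i\exp\{|U_i^{(t)}|^2\}$ satisfies
> $$
> \begin{array}{ll}
> (a)&M(y^{t+1})\succeq2\delta\,\mathrm{Diag}(y^{t+1}),\\[2pt]
> (b)&K(y^*,y^{t+1})\le K(y^*,d)-\langle M(y^*),U^{(t)}U^{(t)\top}\rangle+\tfrac12\kappa\delta\,\sigma(d).
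> \end{array}\tag{2.5}
> $$
> *Output.* Return the $y^t$, $T\le t<T+N$, with the smallest $\sigma(y^t)$. Return also the row normalization $\bar U$ of $U=[U^{(T)},\dots,U^{(T+N-1)}]$.

Conditions (2.5) imitate an entropy projection onto the feasible set. The implementation will ensure them without knowing $y^*$.

**Proposition 2.2.** (i) *If the steps preceding step $t$ satisfy* (2.5), *then the vector $d$ of step $t$ satisfies*

$$
M(d)\succeq\delta\,\mathrm{Diag}(d),\qquad \sigma(d)\le7n\,e^{\delta(T+N)}\min_id_i.\tag{2.6}
$$

(ii) *If all steps satisfy* (2.5), *the output consists of a dual and a primal $450\kappa$-solution.*

*Proof.* Write $K_t=K(y^*,y^t)$ and $\sigma_t=\sigma(y^t)$. Condition (2.5.a) holds for $y^0$ as well, since $\|C\|\le1/2$. We have

$$K(y^*,d)=K_t+\delta\,\mathrm{Opt}-(1-e^{-\delta})\sigma_t\le K_t-\delta(\sigma_t-\mathrm{Opt})+\tfrac12\delta^2\sigma_t .$$

Combining this with (2.5.b), $\delta\le\kappa\le1/2$ and $\sigma_t\ge\mathrm{Opt}$, we get

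$$
K_{t+1}\le K_t-\tfrac\delta2(\sigma_t-\mathrm{Opt})-\langle M(y^*),U^{(t)}U^{(t)\top}\rangle+\kappa\delta\,\mathrm{Opt}.\tag{2.7}
$$

By (2.3), $K_0\le2n$ and $K_{t+1}\le(1-\delta/4)K_t+\kappa\delta\,\mathrm{Opt}$. Hence

$$K_t\le2n\,e^{-\delta t/4}+4\kappa\,\mathrm{Opt}.\tag{2.8}$$

(i) The first relation in (2.6) follows from $1-2\delta\le(1-\delta)e^{-\delta}$. By (2.8), $K_t\le3n$, so (2.2) gives $\sigma_t\le7n$. Since $y^{s+1}\ge e^{-\delta}y^s$ at every step, $\min_id_i\ge e^{-\delta(T+N)}$.

(ii) For $t\ge T$, (2.8) gives $K_t\le5\kappa\,\mathrm{Opt}$. Summing (2.7) over the last $N$ steps yields

$$\frac1{2N}\sum_{t=T}^{T+N-1}(\sigma_t-\mathrm{Opt})+\langle M(y^*),UU^\top\rangle\le6\kappa\,\mathrm{Opt}.$$

So the returned $y^t$ is a dual $12\kappa$-solution. The update rule and $N\delta=1$ give $|U_i|^2=1+\ln(y_i^{T+N}/y_i^T)$. By (2.4), the primal error is at most $(12+160e)\kappa\,\mathrm{Opt}\le450\kappa\,\mathrm{Opt}$. □

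## 3. From conceptual method to implementable algorithm

Fix a step and its vector $d$, and assume (2.6). For $u\ge d$, put

$$R=(\delta\,\mathrm{Diag}(d))^{1/2},\qquad A(u)=R\,M(u)^{-1}R,\qquad h_V(u)=\mathrm{Tr}(V^\top A(u)V).$$

Since $C\preceq(1-\delta)\mathrm{Diag}(d)$, for every $u\ge d$ we have

$$
R^2\preceq\delta\,\mathrm{Diag}(u)\preceq M(u)\preceq2\,\mathrm{Diag}(u),\qquad0\prec A(u)\preceq I.\tag{3.1}
$$

The matrix $A(u)$ is nonincreasing in $u$. Our goal is to increase $u$ until $A(u)\preceq I/4$.

### 3.1. A prox-step for the resolvent

Given $y\ge d$, a stepsize $\eta>0$, and a matrix $V$ with $n$ rows, define

$$
\begin{aligned}
\psi_V(u)&=h_V(u)+\eta^{-1}K(u,y),\\
\Pi(W)&=\eta^{-1}\textstyle\sum_iy_i\,\varphi(\eta|W_i|^2),\\
\Psi_V(W)&=2\langle RV,W\rangle-\langle W,M(y)W\rangle-\Pi(W),\\
y_i^+(W)&=y_i\exp\{\eta|W_i|^2\}.
\end{aligned}
$$

Minimizing $\psi_V$ is the prox-step for $h_V$, and maximizing $\Psi_V$ is its dual. The function $\Pi$ is convex, separable over rows, and nondecreasing in each $|W_i|$.

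**Lemma 3.1.** (i) *For all $W$ and all $u\ge d$,*

$$K(u,y^+(W))\le\eta\,[\psi_V(u)-\Psi_V(W)].\tag{3.2}$$

(ii) *The function $\Psi_V$ has a unique maximizer $W^\circ$. With $u^\circ=y^+(W^\circ)$,*

$$W^\circ=M(u^\circ)^{-1}RV,\qquad\Psi_V(W^\circ)=\psi_V(u^\circ)=\min_{u\ge d}\psi_V(u).$$

(iii) *If $\Psi_V(W)\ge0$, then*

$$K(y^*,y^+(W))\le K(y^*,y)-\eta\langle M(y^*),WW^\top\rangle+4\eta\|V\|_F^2.\tag{3.3}$$

*Proof.* Put $s_i=\eta|W_i|^2$. Directly from the definitions,

$$K(u,y^+(W))=K(u,y)-\sum_i(u_i-y_i)s_i+\sum_iy_i\varphi(s_i).\tag{3.4}$$

Since $M(u)=M(y)+\mathrm{Diag}(u-y)$, this can be rewritten as

$$
2\langle RV,W\rangle-\langle W,M(u)W\rangle+\eta^{-1}K(u,y)=\Psi_V(W)+\eta^{-1}K(u,y^+(W)).\tag{3.5}
$$

The maximum over $W$ of the left-hand side is $\psi_V(u)$, attained at $W=M(u)^{-1}RV$. This proves (i).

The function $\Psi_V$ is strongly concave, with gradient $2RV-2M(y^+(W))W$. This gives the formula for $W^\circ$. Identity (3.5) at $(u^\circ,W^\circ)$ gives $\Psi_V(W^\circ)=\psi_V(u^\circ)$, and (i) shows that this value is the minimum of $\psi_V$.

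For (iii), let $a=\langle W,M(y)W\rangle+\Pi(W)$. By (3.4),

$$K(y^*,y^+(W))-K(y^*,y)=-\eta\langle M(y^*),WW^\top\rangle+\eta a.$$

From $\Psi_V(W)\ge0$ and $R^2\preceq M(y)$ we get $a\le2\langle V,RW\rangle\le2\|V\|_F\sqrt a$. Hence $a\le4\|V\|_F^2$. □

### 3.2. Implementing a step

Let $L=\ln(n/\delta)$ and set

$$
\begin{gathered}
\ell=\lceil\ln n\rceil,\qquad q=2\ell+1,\qquad J=\big\lceil\log_2\big(2^{21}n\,e^{\delta(T+N)}\big)\big\rceil,\\
\theta=\frac1{256J},\qquad\beta=\frac\theta{14},\qquad\eta_j=\frac{2^{16-j}\delta^2\sigma(d)}\theta,\qquad\kappa=2^{30}qJ\delta .
\end{gathered}
$$

Both $q$ and $J$ are $O(1)L$. We take $\delta$ small enough that $\kappa\le1/2$.

A *sample* is a fresh $n\times k$ matrix $G$ with independent $\mathcal N(0,1/k)$ entries. For any fixed matrix $Z$ with $n$ columns,

$$
\mathrm{Prob}\big\{\big|\|ZG\|_F^2-\|Z\|_F^2\big|>\beta\|Z\|_F^2\big\}\le2e^{-k\beta^2/8}.\tag{3.6}
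$$

Indeed, $\|ZG\|_F^2/\|Z\|_F^2$ is a convex combination of $\chi_k^2/k$ variables. By Jensen's inequality, the usual Chernoff bound for one such variable applies to it.

We invoke (3.6) only $(n/\delta)^{O(1)}$ times, always with $Z$ determined before $G$ is drawn. We can therefore choose $k=O(1)\beta^{-2}L=O(1)L^3$ so that none of these exceptional events occurs, with probability at least $1-\delta/n$. We argue on this event from now on.

> **Implementation of step $t$.** Start with $y=d$ and an empty matrix $U^{(t)}$. Perform $2q$ *rounds*, each as follows.
>
> 1. Put $A=A(y)$. Compute $\tau$ with $\mathrm{Tr}A^{2\ell}\le\tau\le2\,\mathrm{Tr}A^{2\ell}$. Define $F=\tau^{-1/2}A^\ell$. This matrix is never formed, and it stays fixed during the round.
> 2. For $j=0,\dots,J-1$, draw a sample $G$ and compute $V$ with $\|V-FG\|_F\le\beta/3$. Using the current $y$ and $\eta=\eta_j$, find $W$ with
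> $$\Psi_V(W)\ge\max\{0,\ \max\Psi_V-\beta\}.\tag{3.7}$$
> Replace $y$ by $y^+(W)$, and append the columns of $\sqrt{\eta_j}\,W$ to $U^{(t)}$.
>
> The final $y$ is $y^{t+1}$.

We have $\|F\|_F\le1$. By (3.6) applied to $F$, $\|FG\|_F^2\le1+\beta$. Since $A(u)\preceq I$, it follows that

$$\|V\|_F^2\le2,\qquad|h_V(u)-h_{FG}(u)|\le\beta\quad\text{for all }u\ge d.\tag{3.8}$$

The next lemma is the heart of the argument. The steps see only $k$ columns at a time, yet together they make the full trace $h_F$ small.

**Lemma 3.2.** *At the end of every round, $h_F(y)\le1/64$.*

*Proof.* Let $y_{(j)}$ be the value of $y$ after $j$ prox-steps of the round. We show by induction that there is a vector $u_{(j)}\ge y_{(j)}$ with

$$K(u_{(j)},y_{(j)})\le\theta\eta_j,\qquad h_F(u_{(j)})\le\tfrac1{256}+j\theta.\tag{3.9}$$

For $j=0$, take $u_{(0)}=y_{(0)}+256\delta d$. Then $A(u_{(0)})\preceq I/256$. By (2.2) and $y_{(0)}\ge d$, we have $K(u_{(0)},y_{(0)})\le2^{16}\delta^2\sigma(d)=\theta\eta_0$.

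Assume (3.9), and write $y=y_{(j)}$ and $\eta=\eta_j$. Apply Lemma 3.1(ii) with the full matrix $F$ in the role of $V$. This gives a pair $W^\circ,u^\circ$ that does not depend on the next sample $G$. Put $v=\psi_F(u^\circ)=\Psi_F(W^\circ)$. Then

$$h_F(u^\circ)\le v\le\psi_F(u_{(j)})\le\tfrac1{256}+(j+1)\theta.\tag{3.10}$$

Apply (3.6) to each row of $W^\circ$ and to the matrices

$$Z_1=A(u^\circ)^{1/2}F,\qquad Z_2=M(y)^{1/2}W^\circ.$$

Note that $\|Z_1\|_F^2=h_F(u^\circ)\le1$. Since $W^\circ=M(u^\circ)^{-1}RF$, we also have

$$v=2\|Z_1\|_F^2-\|Z_2\|_F^2-\Pi(W^\circ).$$

First, $\psi_{FG}(u^\circ)\le v+\beta$. Second, consider $W'=W^\circ G/\sqrt{1+\beta}$. Its rows are no longer than those of $W^\circ$, so $\Pi(W')\le\Pi(W^\circ)$. Hence

$$
\Psi_{FG}(W')=\frac{2\|Z_1G\|_F^2}{\sqrt{1+\beta}}-\frac{\|Z_2G\|_F^2}{1+\beta}-\Pi(W')\ge v-3\beta .
$$

Using (3.8) and Lemma 3.1(ii), we obtain

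$$\psi_V(u^\circ)\le v+2\beta,\qquad\max\Psi_V=\min\psi_V\ge\min\psi_{FG}-\beta\ge v-4\beta.$$

Now (3.2) and (3.7) give

$$K(u^\circ,y_{(j+1)})\le7\beta\eta_j=\theta\eta_{j+1}.$$

Let $u_{(j+1)}$ be the coordinatewise maximum of $u^\circ$ and $y_{(j+1)}$. Replacing $u^\circ$ by this maximum increases neither $K(\cdot,y_{(j+1)})$ nor $h_F$. Together with (3.10), this completes the induction.

At $j=J$, relation (2.6) and the choice of $J$ give

$$K(u_{(J)},y_{(J)})\le2^{16-J}\delta^2\sigma(d)\le\tfrac14\delta^2\min_id_i .$$

A coordinate with $u_{(J),i}\ge(1+\delta)y_{(J),i}$ would contribute at least $d_i[(1+\delta)\ln(1+\delta)-\delta]\ge d_i\delta^2/3$. Hence $u_{(J)}\le(1+\delta)y_{(J)}$.

By (3.1), $M(u_{(J)})\preceq2M(y_{(J)})$. Therefore $h_F(y_{(J)})\le2h_F(u_{(J)})\le1/64$. □

**Lemma 3.3.** *The implementation ensures* (2.5).

*Proof.* We use a standard consequence of Jensen's inequality:

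$$0\preceq A'\preceq A,\quad A\succ0\quad\Longrightarrow\quad\mathrm{Tr}(A')^q\le\mathrm{Tr}(A'A^{q-1}).\tag{3.11}$$

To verify it, write $A'=A^{1/2}SA^{1/2}$ with $0\preceq S\preceq I$. Then $A'$ has the same eigenvalues as $S^{1/2}AS^{1/2}$. For each vector $x$ in an orthonormal eigenbasis of the latter matrix, $z=S^{1/2}x$ has norm at most 1, so $(z^\top Az)^q\le z^\top A^qz$. Summing gives $\mathrm{Tr}(A')^q\le\mathrm{Tr}(SA^q)=\mathrm{Tr}(A'A^{q-1})$.

Let $\Phi=\mathrm{Tr}A(y)^q$ at the start of a round. Let $y'$ and $\Phi'$ be the values of $y$ and $\Phi$ at its end. By (3.11), Lemma 3.2 and Hölder's inequality,

$$\Phi'\le\tau\,h_F(y')\le\tfrac1{32}\mathrm{Tr}A(y)^{q-1}\le\tfrac1{32}n^{1/q}\Phi^{1-1/q}\le\tfrac1{16}\Phi^{1-1/q}.$$

Thus $\Phi'\le\Phi/4$ whenever $\Phi\ge4^{-q}$. The potential never increases, and initially it is at most $n\le4^q$. After $2q$ rounds it is at most $4^{-q}$. Consequently $A(y^{t+1})\preceq I/4$, that is,

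$$M(y^{t+1})\succeq4\delta\,\mathrm{Diag}(d).$$

Also $M(y^{t+1})\succeq\mathrm{Diag}(y^{t+1}-d)$, since $M(d)\succeq0$. Adding $4\delta$ times this inequality to the previous one gives

$$(1+4\delta)M(y^{t+1})\succeq4\delta\,\mathrm{Diag}(y^{t+1}).$$

As $\delta\le1/4$, this implies (2.5.a).

For (2.5.b), sum (3.3) over all prox-steps. By (3.8), the error terms total at most

$$2q\sum_{j<J}8\eta_j\le32q\eta_0=\tfrac12\kappa\delta\,\sigma(d).\qquad\square$$

### 3.3. Complexity

**Theorem 3.4.** *Let $C\ne0$ be a positive semidefinite or bipartite $n\times n$ matrix, and let $0<\epsilon\le1/2$. With a suitable $\delta$, the above method returns a primal and a dual $\epsilon$-solution with probability at least $1-\epsilon/n$. It accesses $C$ only through*

$$O(1)\,\epsilon^{-3/2}\ln^{11}(n/\epsilon)$$

*matrix-vector multiplications, with $O(1)\,n\ln(n/\epsilon)$ additional arithmetic operations per multiplication. The primal solution has $O(1)\,\epsilon^{-1}\ln^7(n/\epsilon)$ columns.*

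*Proof.* Since $\kappa=O(1)L^2\delta$, we can ensure $450\kappa\le\epsilon$ with $1/\delta=O(1)\epsilon^{-1}\ln^2(n/\epsilon)$. Correctness follows by induction on $t$ from Proposition 2.2 and Lemma 3.3. It remains to carry out the numerical tasks.

*Scaling.* By (3.6), one product $CG$ gives a number $s$ with $\|C\|_F\le s\le\sqrt2\|C\|_F$. The matrix $C/(2s)$ has the normalization required in Section 2.1.

*Computing $\tau$ and $V$.* By (3.1), the matrix $M(y)$, preconditioned by $\mathrm{Diag}(y)$, has condition number at most $2/\delta$. Chebyshev iteration therefore solves a system with this matrix to relative accuracy $\zeta$ in the $M(y)$-norm using $O(1)\delta^{-1/2}\ln(2/\zeta)$ multiplications.

Since $\|Rx\|_2\le\|A\|^{1/2}\|M(y)^{1/2}x\|_2$, this computes $Az$ with error at most $\zeta\|A\|\|z\|_2$. Applying it $\ell$ times computes $A^\ell G$ with error at most $((1+\zeta)^\ell-1)\|A\|^\ell\|G\|_F$.

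By (3.6) applied to $I$, we have $\|G\|_F^2\le2n$. Thus $\zeta=\beta/(12\ell\sqrt n)$ makes the error at most $\beta\|A\|^\ell/3$. Take $\tau$ to be $3/2$ times the squared Frobenius norm of one such approximation. It has the required bounds, by (3.6) applied to $A^\ell$. Further samples give the matrices $V$, because $\|A\|^{2\ell}\le\tau$. Each such computation costs $O(1)kL^2\delta^{-1/2}$ multiplications.

*Solving* (3.7). In the variable $\mathrm{Diag}(y)^{1/2}W$, the function $-\Psi_V$ is a quadratic with Hessian between $2\delta I$ and $4I$, plus a convex row-separable term. At $W=0$, its error is at most $h_V(y)\le2$.

We use the accelerated proximal gradient method. If its proximal subproblems are solved to within $\zeta$ in objective value, then by [18, Proposition 4] its error after $i$ iterations is at most

$$O(1)\big[(1-\sqrt{\delta/2})^i+\zeta\delta^{-2}\big].$$

So $O(1)L\delta^{-1/2}$ iterations, with $\zeta$ a small multiple of $\beta\delta^2$, give accuracy $\beta$. If the resulting value of $\Psi_V$ is negative, we replace $W$ by 0.

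Each iteration uses $k$ multiplications. Its subproblem splits into $n$ scalar problems, each minimizing $2(x-x_0)^2$ plus a convex nondecreasing function over $0\le x\le x_0$. Here $x_0\le O(1)\delta^{-1/2}$, by the error bound and strong convexity. Bisection, returning the left endpoint, has objective error at most $4x_0$ times the final interval length. Thus $O(1)L$ bisection steps per row suffice.

*Total.* There are $2qJ(T+N)=O(1)L^3/\delta$ prox-steps, each using $O(1)L^5\delta^{-1/2}$ multiplications. The total is $O(1)L^8\delta^{-3/2}$. The output has $2qJkN=O(1)L^5/\delta$ columns. Substituting the value of $\delta$ completes the proof. □

## 4. A lower complexity bound

**Theorem 4.1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$, there is a dimension $n\le O(1)\epsilon^{-6}$ such that the following holds. Suppose that a randomized method accesses $C$ through at most $Q$ adaptively chosen multiplications. Suppose also that, for every $n\times n$ matrix $C\succeq0$ of norm 1, it returns a primal $\epsilon$-solution with probability at least $2/3$. Then $Q\ge c\epsilon^{-3/2}$. The same holds for dual $\epsilon$-solutions.*

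We show that either kind of solution reveals substantial information about the kernel of a random matrix.

### 4.1. Hiding a kernel

For a large integer $s$, put

$$r=14400s^2,\qquad p=sr,\qquad\epsilon=\frac1{3200r}.$$

It suffices to treat these values of $\epsilon$, since consecutive ones have bounded ratio. Let $\Gamma$ be a $(p-r)\times p$ standard Gaussian matrix, and put $H=\Gamma^\top\Gamma/(9p)$. Let $P$ be the orthoprojector onto its kernel, which almost surely has dimension $r$.

**Lemma 4.2.** *Suppose that a method makes $Q\le p/2$ multiplications by $H$ and outputs $\Lambda\succeq0$ with $\|\Lambda\|_F\le1$. Then*

$$\mathbf E\langle\Lambda,P\rangle\le2\sqrt{\frac{r(Q+r)}{p-Q}}.\tag{4.1}$$

*Proof.* We may fix the method's random bits and assume that its queries $v_1,\dots,v_Q$ are orthonormal. Reveal both $\Gamma v_t$ and $\Gamma^\top\Gamma v_t$ at query $t$, and let $\mathcal F_t$ be the resulting history.

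Let $E_t$ be the span of the first $t$ queries. The history determines $\Gamma$ on $E_t$ and $\Gamma^\top$ on $\Gamma E_t$. Conditionally on $\mathcal F_t$, the remaining block

$$\Gamma_t:E_t^\perp\to(\Gamma E_t)^\perp\tag{4.2}$$

is a standard Gaussian matrix of size $(p-r-t)\times(p-t)$. This follows by induction. A new query reveals one column of the block, and then one row in the direction determined by that column. The other entries remain independent Gaussians.

If $x\in\ker\Gamma$, its component in $E_t^\perp$ belongs to $\ker\Gamma_t$. Hence, for a unit vector $v\perp E_t$, the norm of $Pv$ is at most the norm of the projection of $v$ onto $\ker\Gamma_t$. Conditionally on $\mathcal F_t$, this kernel is a uniformly random $r$-dimensional subspace of $E_t^\perp$. Therefore

$$\mathbf E[v^\top Pv\mid\mathcal F_t]\le\frac r{p-t}\tag{4.3}$$

for every such $v$ determined by $\mathcal F_t$.

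Let $\bar P=\mathbf E[P\mid\mathcal F_Q]$. Denote its diagonal blocks on $E_Q$ and $E_Q^\perp$ by $\bar P_1$ and $\bar P_2$. Since $0\preceq\bar P\preceq I$ and $\mathrm{Tr}\bar P=r$, inequality (4.3) gives

$$\mathbf E\|\bar P_1\|_F^2\le\mathbf E\,\mathrm{Tr}\bar P_1\le\frac{Qr}{p-Q},\qquad\|\bar P_2\|_F^2\le\|\bar P_2\|\,\mathrm{Tr}\bar P_2\le\frac{r^2}{p-Q}.$$

Finally, $\bar P\preceq2\,\mathrm{Diag}(\bar P_1,\bar P_2)$ and $\mathbf E\langle\Lambda,P\rangle=\mathbf E\langle\Lambda,\bar P\rangle\le\mathbf E\|\bar P\|_F$. These inequalities imply (4.1). □

### 4.2. Proof of Theorem 4.1

By [2], there are $n=O(1)p^4$ vectors $e_i\in\{-1,1\}^p$ such that a uniformly chosen one has 8-wise independent unbiased coordinates. Write $\mathrm{av}$ for the average over $i\le n$.

For a symmetric matrix $Z$, let $Z^\circ$ be its off-diagonal part. Then

$$
\mathrm{av}\,(e_i^\top Z^\circ e_i)^2=2\|Z^\circ\|_F^2,\qquad\sqrt2\,\|Z^\circ\|_F\le9\,\mathrm{av}\,|e_i^\top Z^\circ e_i|.\tag{4.4}
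$$

The equality follows by expansion. The inequality follows from Hölder's inequality and Bonami's bound $\|f\|_4\le3\|f\|_2$ for quadratic polynomials in independent signs [17, Chapter 9]. That bound involves only moments of order at most 8, so it applies here.

Let $E$ be the $n\times p$ matrix with rows $e_i^\top/\sqrt n$, so that $E^\top E=I$. Our instance is

$$C=E(I-H)E^\top .$$

A multiplication by $C$ can be simulated by one multiplication by $H$.

Put $b_i=e_i^\top Pe_i/r$. For large $s$, with probability at least $0.9$,

$$
\frac{100}r(I-P)\preceq H\preceq I,\qquad\max_jP_{jj}\le\frac14,\qquad\max_i|b_i-1|\le\frac18.\tag{4.5}
$$

For the first relation, we use the Gaussian singular value bounds of [9, Theorem II.13]. Except with probability $2e^{-x^2/2}$, all nonzero singular values of $\Gamma$ lie between $\sqrt p-\sqrt{p-r}-x$ and $\sqrt p+\sqrt{p-r}+x$. With $x=r/(4\sqrt p)=30\sqrt s$, they lie in $[r/(4\sqrt p),3\sqrt p]$.

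For the other two relations, recall that the squared projection of a fixed unit vector onto a random $r$-dimensional subspace is $(1\pm1/8)r/p$, except with probability $2e^{-\Omega(r)}$. Take a union bound over $n+p$ vectors.

Assume (4.5). Then $C\succeq0$ and $\|C\|=1$. For $U$ with unit rows, put

$$\Delta(U)=1-\langle C,UU^\top\rangle/n,\qquad\Delta_*=1-\mathrm{Opt}/n.$$

*An upper bound on $\Delta_*$.* The matrix $U'=\sqrt{n/r}\,EP$ satisfies $CU'=U'$ and $|U_i'|^2=b_i$. Normalizing its rows and using $0\preceq I-C\preceq I$ and (4.4), we get

$$\Delta_*\le\mathrm{av}\,(1-\sqrt{b_i})^2\le\mathrm{av}\,(b_i-1)^2\le2/r.\tag{4.6}$$

*Primal solutions.* Suppose that $\Delta=\Delta(U)\le3/r$. Put $Z=E^\top U/\sqrt n$ and $\Xi=ZZ^\top$. Then $\mathrm{Tr}\,\Xi\le1$, and

$$\Delta=(1-\mathrm{Tr}\,\Xi)+\langle H,\Xi\rangle,\qquad\mathrm{av}\,|U_i-e_i^\top Z|^2=1-\mathrm{Tr}\,\Xi\le\Delta.$$

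The rows of $U$ have unit length, so Cauchy–Schwarz gives $\mathrm{av}\,|e_i^\top\Xi e_i-1|\le2\sqrt\Delta$. Since $e_i^\top\Xi e_i=\mathrm{Tr}\,\Xi+e_i^\top\Xi^\circ e_i$, it follows that $\mathrm{av}\,|e_i^\top\Xi^\circ e_i|\le3\sqrt\Delta$. By (4.4),

$$\|\Xi^\circ\|_F\le20\sqrt\Delta.$$

On the other hand, (4.5) gives $\langle\Xi,P\rangle\ge1-r\Delta/100\ge0.97$. The diagonal entries contribute at most $1/4$, so $\langle\Xi^\circ,P\rangle\ge1/2$.

These two bounds have two consequences. Applied to an optimal $U$, together with $\|P\|_F=\sqrt r$, they give

$$\Delta_*\ge\frac1{1600r}=2\epsilon.\tag{4.7}$$

Applied to any primal $\epsilon$-solution, for which $\Delta\le\Delta_*+\epsilon\le3/r$, they show that $\Lambda=\Xi^\circ$ satisfies

$$\Lambda\ne0,\qquad\langle\Lambda,P\rangle\ge\frac{\sqrt r}{80}\|\Lambda\|_F.\tag{4.8}$$

*Dual solutions.* Let $y$ be a dual $\epsilon$-solution, and put $w_i=y_i-1$. By (4.7), $\mathrm{av}\,w_i\le-\epsilon$. Also $y_i\ge C_{ii}\ge rb_i/n>0$.

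We have $M(y)U'=\mathrm{Diag}(w)U'$ and $0\preceq M(y)\preceq\mathrm{Diag}(y)$. The computation in Lemma 2.1(i) therefore gives

$$\mathrm{av}\,\frac{w_i^2b_i}{y_i}\le\mathrm{av}\,w_ib_i.$$

Split $w_i=w_i'+w_i''$, where $w_i'=\min\{w_i,1\}$ and $w_i''\ge0$. Then $w_i^2/y_i\ge((w_i')^2+w_i'')/2$. By (4.5),

$$\tfrac7{16}\,\mathrm{av}\,[(w_i')^2+w_i'']\le-\epsilon+\mathrm{av}\,w_i'(b_i-1)+\tfrac18\,\mathrm{av}\,w_i''.$$

With $\rho^2=\mathrm{av}\,(w_i')^2$, this implies

$$\mathrm{av}\,w_i'(b_i-1)\ge\epsilon+\tfrac7{16}\rho^2\ge\sqrt\epsilon\,\rho,\qquad\rho>0.$$

Set $\Lambda=\mathrm{av}\,w_i'(e_ie_i^\top-I)$. Then $\langle\Lambda,P\rangle\ge r\sqrt\epsilon\,\rho$. By (4.4) and Cauchy–Schwarz, $\langle\Lambda,Z\rangle\le\sqrt2\rho\|Z\|_F$ for every symmetric $Z$, so $\|\Lambda\|_F\le\sqrt2\rho$. Thus (4.8) holds again.

*Conclusion.* In both cases, $\Lambda$ is computed from the solution without further queries. Replace it by the positive semidefinite part of $\Lambda/\|\Lambda\|_F$, using 0 if this is undefined. The new matrix has Frobenius norm at most 1. Its inner product with $P$ is always nonnegative, and it is at least $\sqrt r/80$ with probability at least $0.9\cdot2/3>1/2$.

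By Lemma 4.2, either $Q>p/2$ or

$$\frac{Q+r}{p-Q}\ge320^{-2}.$$

Since $r/p=1/s$, for large $s$ both alternatives give $Q\ge\Omega(p)=\Omega(\epsilon^{-3/2})$. Finally, $n=O(1)p^4=O(1)\epsilon^{-6}$. □

## 5. Examples

The guarantees below hold with the probability stated in Theorem 3.4.

**Example 1: MAXCUT.** Let $C$ be one quarter of the Laplacian of a graph with $n$ nodes, $m$ arcs and nonnegative weights. A multiplication by $C$ costs $O(m+n)$ operations. We therefore solve the relaxation to relative accuracy $\epsilon$ in

$$\widetilde O\big((m+n)\epsilon^{-3/2}\big)$$

operations. The rows of the output are the unit vectors needed for hyperplane rounding [10]. Within the same operation count, one obtains a cut of expected weight at least $0.878(1-\epsilon)\mathrm{Opt}$, together with an upper bound on every cut that is at most $(1+\epsilon)\mathrm{Opt}$.

**Example 2: The Grothendieck relaxation.** For bipartite $C$ with off-diagonal block $B$,

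$$\tfrac12\mathrm{Opt}=\max\Big\{\sum_{i,j}B_{ij}\langle u_i,v_j\rangle:\ |u_i|=|v_j|=1\Big\}.$$

This is the relaxation underlying the cut-norm approximation of [3]. Theorem 3.4 solves it to relative accuracy $\epsilon$ with $\widetilde O(\epsilon^{-3/2})$ multiplications by $B$ and $B^\top$. No access to the entries of $B$, and no initial diagonal scaling, is needed.

**Example 3: Arbitrary cost matrices.** For an explicitly given symmetric $C$, put $a_i=\sum_j|C_{ij}|$. The matrix $C+\mathrm{Diag}(a)$ is positive semidefinite. This shift adds $\sigma(a)$ to the objective of every primal feasible point, and the shifted optimal value is at most $2\sigma(a)$. Applying Theorem 3.4 with accuracy $\epsilon/2$, we solve (1.1) within additive error $\epsilon\sum_{i,j}|C_{ij}|$ in

$$\widetilde O\big((\mathrm{nnz}(C)+n)\epsilon^{-3/2}\big)$$

operations. This improves the dependence on $\epsilon$ in [13] by a factor of $\epsilon^{-2}$.
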